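# Sharp Limits on Impulse Absorption with Bounded Gyroscopic Interconnections: a Moment Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gyroscopic coupling to one tuned oscillator can remove all the energy that an impulse gives to an undamped host oscillator. Juchem and Loccufier identified the resonances at which this happens. We determine how far richer controllers can improve on their design when the coupling strength is at most $n$.

We first allow every strictly proper, passive, linear time-invariant controller, of any order and with any internal damping. For every $n$ and every deadline, the least host energy reachable before the deadline is attained by a single undamped oscillator, possibly detuned or reduced to a spring. The shortest time to complete absorption, and the unique transfer function that achieves it, are given by explicit parametric formulas.

We then allow any number of identical oscillators with a time-varying gyroscopic coupling of norm at most $n$. We prove a lower bound on the host energy that does not depend on the size of the network and is sharp when the initial host phase is free.

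The tuned design is time-optimal in the first class exactly at the resonant pairs $(2k+1,2k-1)$. At these pairs it is also time-optimal in the second class.

## I. Introduction

Power-preserving interconnections move vibration energy from a structure into a controller. Juchem and Loccufier [1] analysed the smallest instance: two unit oscillators joined by a constant gyroscopic coupling $n$. They measured absorption by the inscribed radius, the least distance from the host trajectory to the origin of its phase plane. When the modal frequencies have the coprime ratio $\tau:\sigma$, this radius vanishes exactly if $\tau-\sigma\equiv2\pmod4$. They also posed the problem of minimising it under a deadline, and estimated the exchange time as $\pi/n$.

Their optimisation is carried out within that two-oscillator model. It does not show whether more states, damping, detuning or a modulated coupling would absorb faster at the same coupling strength. A bound on the port power alone gives only $T\ge\pi/(2n)$, which leaves a factor of two open.

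For other criteria, additional elements do help. An extra reactive element can improve the decay rate of a piezoelectric shunt [2], and optimised banks of undamped oscillators retain energy for long times [3]. Exact tuning rules such as [4] concern a fixed circuit topology.

Related speed limits occur in quantum control. The inequalities of Mandelstam–Tamm [5] and Margolus–Levitin [6] bound a transfer time by a spectral moment. Wang et al. [7] give structural and numerical evidence for an optimal cooling protocol at weak coupling. For position-coupled oscillators, Jacobs et al. [8] find fast swaps numerically with unrestricted coupling, and Xu et al. [9] construct exact transfers at discrete coupling values. These works do not give the optimum over all passive controllers at a prescribed coupling strength.

We use the tangent-majorant method of [6] and of classical moment theory [10], and the finite-horizon Riccati argument of robust control [11]. The main new step is a count of the contact points of a majorant when displacement and velocity are constrained together. The contributions are:

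1. a proof that one undamped oscillator is optimal for impulse absorption among all strictly proper passive linear time-invariant controllers of bounded gain (Theorem 2);
2. the exact minimum absorption time in that class, for every gain (Theorem 1);
3. a sharp energy bound for time-varying gyroscopic networks of identical oscillators (Theorem 3).

## II. Model and Spectral Measures

### A. Passive controllers

Consider the host and controller

$$
\ddot q+q+b^\top\xi=0,\qquad \dot\xi=F\xi+b\,\dot q,\qquad F+F^\top\preceq0. \tag{1}
$$

The initial state is the impulse $q(0)=0$, $\dot q(0)=1$, $\xi(0)=0$. Write $r(t)=(q^2+\dot q^2)^{1/2}$, so that the host energy is $r^2/2$.

**Definition 1** (Admissible controller). For $n>0$, the class $\mathcal C_n$ consists of all controllers (1), of any finite order, with gain $|b|\le n$.

The transfer function $Z(s)=b^\top(sI-F)^{-1}b$ is positive real, and $sZ(s)\to|b|^2$ as $s\to\infty$. By the positive-real lemma [12], every strictly proper rational positive-real function has such a realisation. In particular, $\mathcal C_n$ contains every lumped passive shunt of an ideal transducer of coupling $n$, for which $Z=n^2/(s+Y)$ with $Y$ positive real. Direct feedthrough, such as a dashpot on the host, is excluded.

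The single-oscillator controllers are

$$
\ddot q+m\dot z+q=0,\qquad \ddot z-m\dot q+\kappa z=0,\qquad 0\le m\le n,\quad\kappa\ge0, \tag{2}
$$

with $Z=m^2s/(s^2+\kappa)$. For $\kappa=0$ the controller is a spring. The *canonical model* of [1] is $m=n$, $\kappa=1$.

The two design quantities are

$$
r^*(n,T)=\inf_{\mathcal C_n}\ \min_{0\le t\le T}r(t),\qquad
T^*(n)=\inf\{T: r(T)=0\text{ for some controller in }\mathcal C_n\}.
$$

### B. Spectral measures

Let $\mathcal M_n$ be the set of probability measures $\mu$ on $(0,\infty)$ with

$$
\int\omega^2\,d\mu\le1+n^2,\qquad \int\omega^{-2}\,d\mu\le1. \tag{3}
$$

Put $v(x)=(\cos x,\ \sin x/x)$, with $v(0)=(1,1)$.

**Proposition 1** (Spectral representation). *Each controller in $\mathcal C_n$ has a measure $\mu\in\mathcal M_n$ such that*

$$
\bigl(\dot q(t),\ q(t)/t\bigr)=\int v(\omega t)\,d\mu(\omega),\qquad t>0. \tag{4}
$$

*This measure determines $Z$. Conversely, a measure in $\mathcal M_n$ comes from a controller (2) if it has one atom, or if it has two atoms and $\int\omega^{-2}d\mu=1$.*

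*Proof.* The Laplace transform of $q$ is $G(s)=(s^2+1+sZ(s))^{-1}$. The function $sG=(s+1/s+Z)^{-1}$ is positive real, and $s^2G\to1$. Cauer's representation [13] states that a positive-real function asymptotic to $1/s$ at $+\infty$ equals $\int s(s^2+\omega^2)^{-1}d\mu$ for a probability measure $\mu$ on $[0,\infty)$. Hence

$$
G(s)=\int\frac{d\mu(\omega)}{s^2+\omega^2},
$$

which gives (4) and shows that $\mu$ determines $Z$.

For real $s>0$ we have $Z(s)\ge0$, so $G(s)\le1$. Letting $s\downarrow0$ gives $\int\omega^{-2}d\mu\le1$. Letting $s\to\infty$ in

$$
\int\frac{s^2\omega^2}{s^2+\omega^2}\,d\mu=s^2\bigl(1-s^2G\bigr)=\frac{s^2(1+sZ)}{s^2+1+sZ}
$$

gives $\int\omega^2d\mu=1+|b|^2$.

For (2), we have

$$
G(s)=\frac{s^2+\kappa}{s^4+(1+m^2+\kappa)s^2+\kappa}.
$$

One atom $\omega$ corresponds to $\kappa=0$ and $m^2=\omega^2-1$. For two atoms $\omega_1<\omega_2$ with weights $w_1,w_2$, the condition $\int\omega^{-2}d\mu=1$ reads $w_1\omega_2^2+w_2\omega_1^2=\omega_1^2\omega_2^2$. The transforms then agree for

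$$
\kappa=\omega_1^2\omega_2^2,\qquad m^2=\int\omega^2d\mu-1=w_1w_2\Bigl(\frac{\omega_2}{\omega_1}-\frac{\omega_1}{\omega_2}\Bigr)^2. \tag{5}
$$

∎

The set $\mathcal M_n$ is convex. It is weakly compact, since (3) gives tightness and is preserved under weak limits. The integral in (4) is jointly continuous in $(\mu,t)$.

## III. Subsystem Projection: Extremal Controllers

At time $T$, all admissible host states lie in the compact convex set

$$
\mathcal S_n(T)=\Bigl\{\int v(\omega T)\,d\mu:\ \mu\in\mathcal M_n\Bigr\}\subset\mathbb R^2.
$$

We show that its relevant boundary points come from single oscillators.

Let $\varphi(x)$ and $\gamma(x)$ be the continuous arguments of $v(x)$ and $(\cos x,\,x\sin x)$, with $\varphi(0)=\pi/4$ and $\gamma(0)=0$. For $x>0$, their derivatives have the signs of $x-\sin x\cos x$ and $x+\sin x\cos x$. Thus both increase strictly, and both tend to infinity. The two vectors have inner product $1$, so

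$$
|\varphi-\gamma|<\pi/2. \tag{6}
$$

### A. Contact points of a majorant

**Lemma 1** (At most two contacts). *Let $(A,B)\ne0$, $c_0\in\mathbb R$, $c_1,c_2\ge0$ and $(c_1,c_2,B)\ne0$. Put $g(x)=A\cos x+B\sin x/x$ and suppose that*

$$
f(x)=c_0+c_1x^2+c_2x^{-2}-g(x)\ge0\qquad(x>0).
$$

*Then $f$ has at most two positive zeros, and at most one if $c_2=0$. Two zeros $x_1<x_2$ satisfy $\gamma(x_2)-\gamma(x_1)\le2\pi$.*

*Proof.* **1) Localisation.** By Cauchy–Schwarz, $g\le E:=(A^2+B^2x^{-2})^{1/2}$. Equality holds exactly when $(A,B)$ is a positive multiple of $(\cos x,x\sin x)$. Let $\gamma_0\in(-2\pi,0]$ be the argument of $(A,B)$. The equality points $p_1<p_2<\cdots$ are then given by $\gamma(p_j)=\gamma_0+2\pi j$. Put $p_0=0$.

The function $\Delta=c_0+c_1x^2+c_2x^{-2}-E$ is nonpositive at the zeros of $f$ and nonnegative at each $p_j$, $j\ge1$. As a function of $x^{-2}$, it is strictly convex if $(c_1,B)\ne0$ and strictly monotone otherwise. Hence no $p_j$ lies strictly between two zeros of $f$.

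All zeros therefore lie in one interval $[p_j,p_{j+1}]$, which proves the last assertion. If $c_2=0$, then $\Delta$ increases strictly in $x$, so all zeros lie in $(0,p_1]$.

**2) A third derivative.** Put $\Gamma(\lambda)=\lambda\,g(\sqrt\lambda)$. Applying $(2x)^{-1}d/dx$ three times gives

$$
8x\,\Gamma'''(x^2)=A\,U(x)+B\,V(x), \tag{7}
$$

where

$$
U=\Bigl(1+\frac3{x^2}\Bigr)\sin x-\frac3x\cos x,\qquad
V=\frac3{x^4}\sin x-\Bigl(\frac1x+\frac3{x^3}\Bigr)\cos x.
$$

We claim that, for every real $(A,B)\neq0$, the nonzero zeros of $\Gamma'''$ are simple. The zeros of $g(\sqrt\lambda)$ are the eigenvalues of the Sturm–Liouville problem

$$
-u''=\lambda u,\qquad u(0)=0,\qquad Au'(1)+Bu(1)=0.
$$

They are therefore real and simple. So $\Gamma$ is a real entire function of order $1/2$ whose zeros are real and, apart from the origin, simple.

This property survives differentiation, by Laguerre's argument [14]. Indeed, Hadamard's factorisation gives $\Gamma'/\Gamma=\sum_k(\lambda-\lambda_k)^{-1}$. This sum is nonreal off the real axis and has negative derivative on it. Three differentiations prove the claim.

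**3) Sign pattern.** The determinant of $(\cos x,x\sin x)$ and $(-V,U)$ is

$$
U\cos x+Vx\sin x=3x^{-3}(\sin^2x-x^2\cos^2x). \tag{8}
$$

Where it vanishes, $\sin x=\pm x\cos x\ne0$, and $U$ equals $\sin x$ or $(1+6/x^2)\sin x$. Thus $(-V,U)$ is never zero and never opposite to $(\cos x,x\sin x)$. It has a continuous argument $\psi$ with $|\psi-\gamma|<\pi$.

If $\psi'(x)=0$, some nontrivial combination of $U$ and $V$ has a double zero at $x$, contrary to step 2. Since $\psi\to\infty$, it is strictly increasing. Moreover, (8) is positive for small $x$, so $\psi>\gamma>0$ there. Hence $\psi>0$ everywhere.

By (7), $\Gamma'''(x^2)$ has the sign of $\sin(\psi(x)-\gamma_0)$. On $(p_j,p_{j+1})$, the angle $\psi-\gamma_0-2\pi j$ increases within $(-\pi,3\pi)$. For $j=0$ it stays within $(0,3\pi)$. Consequently, the successive signs of $\Gamma'''(x^2)$ form a subsequence of

$$
(-,+,-,+)\ \text{ on }(p_j,p_{j+1}),\qquad\text{and of}\qquad(+,-,+)\ \text{ on }(0,p_1). \tag{9}
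$$

**4) Counting.** The entire function

$$
\Phi(\lambda)=\lambda f(\sqrt\lambda)=c_2+c_0\lambda+c_1\lambda^2-\Gamma(\lambda)
$$

is nonnegative for $\lambda\geq0$, is not identically zero, and satisfies $\Phi'''=-\Gamma'''$.

Suppose $f$ has three positive zeros. From the first to the last, $\Phi'$ takes successive values with signs $0,+,-,+,-,0$. By the mean value theorem, $\Phi''$ takes the signs $+,-,+,-,+$, and $\Gamma'''$ takes the signs $+,-,+,-$. This contradicts (9).

Suppose $c_2=0$ and $f$ has two positive zeros. Then also $\Phi(0)=0$, so $\Phi'$ takes the signs $+,-,+,-,0$. Hence $\Phi''$ takes the signs $-,+,-,+$, and $\Gamma'''(x^2)$ takes the signs $-,+,-$ on $(0,p_1)$. This again contradicts (9). ∎

**Proposition 2** (Boundary controllers). *Let $T>0$. Suppose $\mu\in\mathcal M_n$ gives a boundary point of $\mathcal S_n(T)$ whose first coordinate is not $\pm1$. Then $\mu$ has at most two atoms, has no other mass, and comes from a controller (2). If it has two atoms $\omega_1<\omega_2$, then*

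$$
\int\omega^{-2}d\mu=1,\qquad \gamma(\omega_2T)-\gamma(\omega_1T)\le2\pi.
$$

*Proof.* A supporting line gives $(A,B)\ne0$ such that $\mu$ maximises $\int g(\omega T)d\mu$ over $\mathcal M_n$. A point mass with $1<\omega^2<1+n^2$ satisfies both constraints (3) strictly.

Lagrange duality therefore gives $c_1,c_2\ge0$ such that, with $x=\omega T$, the measure $\mu$ maximises

$$
\int\bigl(g(x)-c_1x^2-c_2x^{-2}\bigr)\,d\mu
$$

among all probability measures with these two moments finite. Moreover, $c_2>0$ implies $\int\omega^{-2}d\mu=1$.

Let $c_0$ be the maximum. Comparison with point masses gives $f\ge0$. Since $\int f(\omega T)d\mu=0$, the measure is carried by the zeros of $f(\omega T)$.

If $(c_1,c_2,B)=0$, then $\cos\omega T=\operatorname{sign}A$ on the support, which is excluded by hypothesis. Lemma 1 and Proposition 1 now give all the assertions. ∎

### B. Absorbing pairs

Complete absorption with two modes requires two opposite values of $v$.

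**Definition 2** (Absorbing pair). For $x_1>0$, define $x_2>x_1$ by $\varphi(x_2)=\varphi(x_1)+\pi$. Equivalently, $x_2$ is the next root after $x_1$ of

$$
x_1\cos x_1\sin x_2=x_2\cos x_2\sin x_1. \tag{10}
$$

Put $w_1=|v(x_2)|/(|v(x_1)|+|v(x_2)|)$, $w_2=1-w_1$, and

$$
\hat T=\Bigl(\frac{w_1}{x_1^2}+\frac{w_2}{x_2^2}\Bigr)^{-1/2},\qquad
\hat n=\sqrt{w_1w_2}\,\Bigl(\frac{x_2}{x_1}-\frac{x_1}{x_2}\Bigr),\qquad
\hat\kappa=\frac{x_1^2x_2^2}{\hat T^4}. \tag{11}
$$

By (5), the measure with weights $w_i$ at $x_i/\hat T$ comes from (2) with $m=\hat n$ and $\kappa=\hat\kappa$. It satisfies $r(\hat T)=0$.

**Lemma 2** (Monotonicity). *As $x_1$ increases from $0$ to $\infty$, $\hat n$ decreases strictly from $\infty$ to $0$, and $\hat T$ increases strictly from $0$ to $\infty$. Moreover, $\hat\kappa\ge1$, with equality exactly when $x_1=(k-\frac12)\pi$ for an integer $k\ge1$.*

*Proof.* Let $(k-1)\pi<x_1<k\pi$. Then $k\pi<x_2<(k+1)\pi$. Set

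$$
h=x_1\cot x_1=x_2\cot x_2,\qquad R_i=\sqrt{x_i^2+h^2},
$$

$$
P=R_1R_2,\qquad d=R_2-R_1,\qquad K=P-h^2,\qquad \Sigma=x_1^2+x_2^2=2K+d^2.
$$

Since $|v(x_i)|=\sqrt{1+h^2}/R_i$, the weights are $w_i=R_i/(R_1+R_2)$. Hence

$$
\hat n^2=\frac{Pd^2}{x_1^2x_2^2},\qquad \hat T^2=\frac{x_1^2x_2^2}{K},\qquad \hat\kappa=\frac{K^2}{x_1^2x_2^2}.
$$

Cauchy–Schwarz gives $K\ge x_1x_2$, with equality exactly when $h=0$. In the remaining case $x_1=k\pi$, we have $x_2=(k+1)\pi$ and $w_1=w_2$, so $\hat\kappa>1$. This proves the assertion about $\hat\kappa$.

Let a prime denote $-d/dh$, and put

$$
D_i=R_i^2-h=\frac{x_i(x_i-\sin x_i\cos x_i)}{\sin^2x_i}>0.
$$

Differentiation gives

$$
\frac{x_i'}{x_i}=\frac1{D_i},\qquad \frac{R_i'}{R_i}=\frac{1-h}{D_i},\qquad
\frac{d'}{d}=-\frac{(1-h)(P+h)}{D_1D_2},\qquad K'=P'+2h.
$$

In particular, the prime points in the direction of increasing $x_1$. With $Q=R_1^2+R_2^2$, we have $D_1+D_2=Q-2h$ and $D_1D_2=P^2-hQ+h^2$. Therefore

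$$
\begin{aligned}
D_1D_2(\log\hat n^2)'&=-(1+h)(Q-2h)-2(1-h)(P+h)\\
&=-(\Sigma+hd^2+2K),\\[2pt]
KD_1D_2(\log\hat T^2)'&=\bigl(2K-(1-h)P\bigr)(Q-2h)-2hD_1D_2\\
&=P(\Sigma+hd^2)-2hK.
\end{aligned} \tag{12}
$$

If $h\ge0$, the first expression is negative. The second is positive, because $P>R_1^2>h$ and $\Sigma>2K$.

If $h<0$, it suffices to prove $\Sigma+hd^2>0$. Put $\alpha=x_1+x_2$ and $\beta=x_2-x_1$. Here $x_1>\pi/2$ and $x_2>3\pi/2$, so $\alpha>2\pi$. Also $(x_1+\pi)\cot x_1<h$, and $x\cot x$ decreases on $(k\pi,(k+1)\pi)$. Hence $\beta<\pi$.

Using $(R_1+R_2)^2\ge\alpha^2+4h^2\ge4\alpha|h|$, we obtain

$$
|h|d^2=\frac{|h|\alpha^2\beta^2}{(R_1+R_2)^2}\le\frac{\alpha\beta^2}{4}<\frac{\alpha^2}{2}\le\Sigma.
$$

Thus (12) has the required signs. Continuity extends monotonicity across $x_1=k\pi$.

As $x_1\to0$, the point $x_2$ tends to the first positive root $x_*\approx4.4934$ of $\tan x=x$, and both weights have positive limits. Hence $\hat n\to\infty$ and $\hat T\to0$. As $x_1\to\infty$, the bounds $x_2-x_1<2\pi$ and $\hat T>x_1$ give the other two limits. ∎

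## IV. Controller Design

### A. Time-invariant passive controllers

**Theorem 1** (Minimum absorption time). *Let $n>0$, and let $x_1$ be the unique solution of $\hat n(x_1)=n$. Then*

$$
T^*(n)=\hat T(x_1).
$$

*A controller in $\mathcal C_n$ absorbs the impulse at this time if and only if*

$$
Z(s)=\frac{n^2s}{s^2+\hat\kappa(x_1)}.
$$

*Proof.* The set of times $T$ with $0\in\mathcal S_n(T)$ is closed, excludes $T=0$, and contains $\hat T(x_1)$. Let $T_1$ be its least element.

The origin lies on the boundary of $\mathcal S_n(T_1)$. Otherwise it would be interior to a triangle with vertices in that set. By continuity, the same three measures would then surround the origin at an earlier time.

Let $\mu\in\mathcal M_n$ be any measure with $\int v(\omega T_1)d\mu=0$. Since $v$ never vanishes, Proposition 2 shows that $\mu$ has exactly two atoms and $\int\omega^{-2}d\mu=1$. Write the atoms as $\tilde x_1/T_1<\tilde x_2/T_1$.

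The vectors $v(\tilde x_1)$ and $v(\tilde x_2)$ are opposite, so $\varphi(\tilde x_2)-\varphi(\tilde x_1)$ is an odd multiple of $\pi$. By Proposition 2 and (6), this difference is less than $3\pi$. It therefore equals $\pi$, and $\mu$ is the measure of Definition 2 with parameter $\tilde x_1$.

It follows that

$$
\hat n(\tilde x_1)\le n=\hat n(x_1),\qquad \hat T(\tilde x_1)=T_1\le\hat T(x_1).
$$

Lemma 2 forces $\tilde x_1=x_1$. This measure is realised by (2), and it determines $Z$. ∎

**Corollary 1** (Optimal resonances and limits).

1. *The canonical model absorbs the impulse at time $T^*(n)$ if and only if $n=2/\sqrt{4k^2-1}$ for an integer $k\ge1$. These are the resonant pairs $(2k+1,2k-1)$, and for them $T^*(n)=\pi/n$.*
2. *As $n\to0$, we have $T^*+\frac12\sin2T^*=\pi/n+O(n)$.*
3. *As $n\to\infty$, we have $nT^*\to x_*/\sqrt{1+|\cos x_*|}\approx4.073$.*

*Proof.* Part 1 is the case $\hat\kappa=1$. By Lemma 2, this means $x_1=(k-\frac12)\pi$ and $x_2=(k+\frac12)\pi$. Substitution in (11) gives the stated values.

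For part 2, equation (10) reads $\alpha\sin\beta=\beta\sin\alpha$. The gap $\beta\in(0,2\pi)$ is continuous in $x_1$ and equals $\pi$ whenever $x_1=k\pi$. Thus

$$
\beta=\pi-\frac{\pi\sin\alpha}{\alpha}+O(\alpha^{-2}).
$$

Also $1\le w_2/w_1\le x_2/x_1$, so $w_i=\frac12+O(\alpha^{-1})$. Now (11) gives

$$
\hat T=\frac\alpha2+O(\alpha^{-1}),\qquad \hat n=\frac{2\beta}{\alpha}\bigl(1+O(\alpha^{-2})\bigr),
$$

and part 2 follows.

For part 3, let $x_1\to0$. Then $w_2\to(1+|\cos x_*|)^{-1}$ and $\hat n\hat T\sim\sqrt{w_2}\,x_2$. ∎

The same structure holds when the deadline is too short for complete absorption.

**Theorem 2** (One oscillator suffices). *For all $n,T>0$, the value $r^*(n,T)$ is attained by (2) with $m=n$ and some $\kappa\ge0$. If $T\le T^*(n)$, every optimal controller in $\mathcal C_n$ has a transfer function of the form $n^2s/(s^2+\kappa)$.*

*Proof.* For $T\ge T^*(n)$, apply Theorem 1. Suppose $T<T^*(n)$, and let $(\mu,t)$ be any minimiser of the radius given by (4) over the compact set $\mathcal M_n\times[0,T]$.

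The minimum is positive by the proof of Theorem 1. It is less than $1$, since the spring $m=n$, $\kappa=0$ gives

$$
r(t)^2=1-\frac{n^2}{1+n^2}\sin^2\bigl(\sqrt{1+n^2}\,t\bigr).
$$

Hence $t>0$, and the minimiser gives a boundary point of $\mathcal S_n(t)$ with $|\dot q(t)|<1$. By Proposition 2, $\mu$ comes from (2) with some $m\le n$.

Suppose $m<n$. By Lemma 2, some absorbing pair has $\hat T=t$. Let $\mu'$ be its measure. For small $\varepsilon>0$, the mixture $(1-\varepsilon)\mu+\varepsilon\mu'$ belongs to $\mathcal M_n$. It multiplies the radius at time $t$ by $1-\varepsilon$, which is a contradiction. Thus $m=n$.

The minimum over measures is therefore attained in $\mathcal C_n$, and every optimal controller gives such a minimiser. ∎

The Pareto frontier between deadline and residual energy, taken over all of $\mathcal C_n$, is thus obtained by varying the single parameter $\kappa$.

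### B. Time-varying gyroscopic networks

Consider now $N\ge2$ identical oscillators,

$$
\ddot{\mathbf q}+J(t)\dot{\mathbf q}+\mathbf q=0,\qquad J(t)^\top=-J(t),\qquad\|J(t)\|\le n, \tag{13}
$$

where $J$ is measurable and the norm is the operator norm. This also covers feedback laws for $J$, evaluated along a trajectory. The host is $q=q_1$. Initially $r(0)=1$ and all other oscillators have zero energy.

Define

$$
\nu=\sqrt{1+n^2/4},\qquad \chi(t)=\arcsin\Bigl(\frac{n}{2\nu}\sin\nu t\Bigr),\qquad \Theta(t)=\frac{nt}{2}+|\chi(t)|.
$$

We have $|\dot\chi|\le n/2$, with equality only at isolated times. Hence $\theta_1=nt/2-\chi$ and $\theta_2=nt/2+\chi$ increase strictly from zero, as does their maximum $\Theta$. Let $T_0$ be the time at which $\Theta=\pi/2$.

**Theorem 3** (Network speed limit). *Every such solution of (13) satisfies*

$$
r(T)\ge\cos\Theta(T),\qquad0\le T\le T_0. \tag{14}
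$$

*For each $T\in[0,T_0]$, the canonical model attains equality from a suitable initial host state. Moreover,*

$$
\pi/n-1<T_0\le\pi/n,
$$

*and $T_0=\pi/n$ exactly when $n=2/\sqrt{4k^2-1}$ for an integer $k\ge1$. At these gains, no network (13) absorbs an impulse sooner than the canonical model.*

*Proof.* By continuity, it suffices to prove (14) for $0<T<T_0$.

**1) The canonical propagator.** Put $e=(0,1)^\top$ and $\Lambda=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In the canonical model, $(q,\dot q)^\top+\mathrm i(z,\dot z)^\top$ evolves with generator $\Lambda+\mathrm in\,ee^\top$. Its propagator, with real part $M$ and imaginary part $L$, is

$$
M+\mathrm iL=\mathrm e^{\mathrm int/2}\Bigl(\cos\nu t\,I+\frac{\sin\nu t}{\nu}\Lambda+\mathrm i\sin\chi\,\operatorname{diag}(-1,1)\Bigr).
$$

The first two terms in the bracket sum to $\cos\chi\,O^2$ for a rotation $O=O(t)$. Since $O\operatorname{diag}(-1,1)O=\operatorname{diag}(-1,1)$,

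$$
M+\mathrm iL=O\operatorname{diag}(\mathrm e^{\mathrm i\theta_1},\mathrm e^{\mathrm i\theta_2})\,O. \tag{15}
$$

Thus $M$ is invertible on $[0,T]$, $L(T)$ is invertible, and $\Pi=LM^{-1}$ is symmetric. Differentiation gives

$$
\dot\Pi=\Lambda\Pi-\Pi\Lambda+n\,ee^\top+n\,\Pi ee^\top\Pi.
$$

**2) A scalar inequality.** For $f\in H^2(0,T)$, put $X=(f,\dot f)^\top$, $u=\ddot f+f$, and

$$
\mathcal Q(f)=\int_0^T(u^2-n^2\dot f^2)\,dt.
$$

Since $\dot X=\Lambda X+eu$, the Riccati equation gives

$$
u^2-n^2\dot f^2+n\frac d{dt}(X^\top\Pi X)=(u+n\,e^\top\Pi X)^2.
$$

Hence $\mathcal Q(f)\ge0$ whenever $X(0)=X(T)=0$.

For general $f$, invertibility of $L(T)$ gives a canonical solution $(\bar q,\bar z)$ whose host state agrees with $X$ at both endpoints. Put $\eta=f-\bar q$. Integration by parts shows that the cross term in $\mathcal Q(\bar q+\eta)$ is

$$
2\int_0^T\bigl[-n\dot{\bar z}(\ddot\eta+\eta)-n^2\dot{\bar q}\dot\eta\bigr]dt
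=2n\int_0^T(\ddot{\bar z}+\bar z-n\dot{\bar q})\,\dot\eta\,dt=0.
$$

Therefore

$$
\mathcal Q(f)\ge\mathcal Q(\bar q)=n^2\int_0^T(\dot{\bar z}^2-\dot{\bar q}^2)\,dt=-n\bigl[\bar q\bar z+\dot{\bar q}\dot{\bar z}\bigr]_0^T.
$$

From now on, evaluate $O$, $\theta_i$ and $\Theta$ at $T$. Write $OX(0)=(a_1,a_2)^\top$ and $O^{-1}X(T)=(b_1,b_2)^\top$. By (15), the corresponding coordinates of $(\bar z,\dot{\bar z})$ are

$$
\frac{a_i\cos\theta_i-b_i}{\sin\theta_i}\ \text{ at time }0,\qquad
\frac{a_i-b_i\cos\theta_i}{\sin\theta_i}\ \text{ at time }T.
$$

Consequently,

$$
\mathcal Q(f)\ge n\sum_{i=1}^2\frac{(a_i^2+b_i^2)\cos\theta_i-2a_ib_i}{\sin\theta_i}.
$$

Each summand is nonincreasing in $\theta_i$, because $2|a_ib_i|\le a_i^2+b_i^2$. Replacing both angles by $\Theta$ yields

$$
\frac{\sin\Theta}{n}\,\mathcal Q(f)\ge\bigl(|X(0)|^2+|X(T)|^2\bigr)\cos\Theta-2X(T)^\top O^2X(0). \tag{16}
$$

**3) Summation.** In (13) we have $|\ddot{\mathbf q}+\mathbf q|\le n|\dot{\mathbf q}|$, so $\sum_j\mathcal Q(q_j)\le0$. Apply (16) to every $q_j$ and sum. Energy is conserved, and only the host has a nonzero initial state. Hence

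$$
0\ge2\cos\Theta-2r(T),
$$

which is (14). By (15), the least singular value of $M(T)$ is $\cos\Theta(T)$ for all $T\in[0,T_0]$. This proves sharpness.

Finally, $|\chi|\le\arctan(n/2)<n/2$ gives the bounds on $T_0$. The equality $T_0=\pi/n$ holds exactly when $\sin(\nu\pi/n)=0$, that is, when $\nu=kn$. This is equivalent to $n=2/\sqrt{4k^2-1}$. At these gains the canonical model absorbs the impulse at $\pi/n$, by Corollary 1. ∎

**Remark 1** (Both freedoms together). The limits do not extend to controllers that are both detuned and switched. Take

$$
\ddot q+q+m(t)\xi=0,\qquad\dot\xi=m(t)\dot q,
$$

start with $m=n$, and reverse the sign of $m$ at each zero of $\dot q$. The state $(q,\dot q,\xi)$ rotates on the unit sphere at rate $\sqrt{1+n^2}$. The first quarter-turn raises $\arcsin\xi$ to $\arctan n$, and each subsequent half-turn adds $2\arctan n$ until the pole is reached.

For $n=\tan(\pi/(4k+2))$, absorption is therefore complete at time

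$$
\frac{(2k+1)\pi}{2\sqrt{1+n^2}}\sim\frac{\pi^2}{4n}\qquad(k\to\infty).
$$

This is the known bang-bang transfer for a spin-½ system [15].

## V. Examples

### A. Case A – Tuned absorption

The absorption design of [1] uses the pair $(11,9)$. It has $n=2/\sqrt{99}\approx0.201$ and empties the host at $\pi\sqrt{99}/2\approx15.63$. By Theorem 1, every other transfer function in $\mathcal C_n$ is strictly slower. By Theorem 3, no time-varying network (13) is faster.

The other absorbing pair considered in [1] is $(41,35)$, with $n=6/\sqrt{1435}\approx0.158$. For the canonical model, $r=0$ requires

$$
\sin\tau\theta+\sin\sigma\theta=0,\qquad \tau\cos\tau\theta+\sigma\cos\sigma\theta=0,\qquad\theta=t/\sqrt{\tau\sigma}.
$$

Both cosines must then vanish, so $\theta$ is an odd multiple of $\pi/2$. The first complete absorption thus occurs at $t\approx59.5$, three times the beat estimate $\pi/n$.

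Since $n>2/\sqrt{195}$, Lemma 2 and Corollary 1 give $T^*(n)<\pi\sqrt{195}/2<21.94$. Changing only the controller stiffness shortens complete absorption by a factor of more than $2.7$.

### B. Case B – Detuned absorption

The choice $x_1=k\pi$ in (11) gives the closed forms

$$
n=\frac{2k+1}{2k(k+1)},\qquad
\sqrt\kappa=1+\frac1{2k(k+1)},\qquad
T^*=\pi k(k+1)\sqrt{\frac2{k^2+(k+1)^2}}.
$$

The modal phases $k\pi$ and $(k+1)\pi$ also appear in the transfers of [9]. Theorem 1 shows that they are optimal in $\mathcal C_n$.

For $k=5$, we obtain $n=11/60$, $\sqrt\kappa=61/60$ and $T^*\approx17.07$. The modal ratio is $6:5$, which [1] selects for *containment* with $n=1/\sqrt{30}$. Raising that coupling by about $0.4\%$ and the controller frequency by about $1.7\%$ turns the containment design into a time-optimal complete absorber.

## VI. Conclusions

For an undamped host and a bounded coupling gain, neither additional states nor internal damping lets a strictly proper passive linear time-invariant controller absorb an impulse better than one suitably tuned oscillator. Formula (11) gives the exact minimum time to complete absorption.

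The resonant designs of [1] attain this minimum precisely when $\tau-\sigma=2$. Those designs also cannot be accelerated by time-varying gyroscopic networks of identical oscillators. Combining switching with detuning does allow faster absorption.
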